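# Policy Gradient Methods with Function Approximation at the Optimal Sample Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton, McAllester, Singh and Mansour showed that policy iteration with any smooth policy approximator drives the gradient of performance to zero, provided expectations are computed exactly. When they must be estimated, the best general guarantee known to us is that about $\varepsilon^{-3}$ transitions bring the gradient norm below $\varepsilon$. We lower this exponent for every discounted problem with finitely many actions, and we determine its optimal value. For $A$ actions and discount rate $\gamma$, let $x=\log A/\log(1/\gamma)$. Under the original hypotheses, $\tilde O(l\,\varepsilon^{-\kappa})$ transitions suffice to find such a policy, no worse than the initial one. Here $l$ is the number of parameters, $\kappa=2$ if $x\le2$, and $\kappa=2+(x-2)^2/((x-1)(x+2))<3$ otherwise. No bound polynomial in $l$ has a smaller exponent. For methods that evaluate the approximator only polynomially many times, we show that the optimal exponent is $\max(2,\,3-2/x)$.

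---

The convergence theorem of Sutton, McAllester, Singh and Mansour (2000, Theorem 3) asks very little of the problem. If rewards are bounded and the action probabilities have bounded second derivatives in the policy parameter $\theta$, then an actor guided by a compatible critic makes the performance $\rho$ converge and $\nabla\rho$ tend to zero. Konda and Tsitsiklis (2000) obtained related results independently. The theorem assumes that the critic is fitted exactly at every step, so it leaves open how much experience is needed.

Later work has supplied upper bounds, usually under further conditions on $\nabla\log\pi$. To reach $|\nabla\rho|\le\varepsilon$, REINFORCE uses $\tilde O(\varepsilon^{-4})$ transitions (Yuan, Gower and Lazaric, 2022), as does an actor with a learned compatible critic (Wang et al., 2024). Variance reduction (Papini et al., 2018) lowers the exponent to 3 (Shen et al., 2019; Xu, Gao and Gu, 2020; Paczolay et al., 2024). Global guarantees rest on additional structure, such as tabular policies or gradient domination (e.g., Agarwal et al., 2021; Sherman, Koren and Mansour, 2025).

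The exponent 3 is optimal for stochastic optimization in very high dimension (Arjevani et al., 2023). Paczolay et al. (2024) carried that lower bound over to a model of policy optimization in which states and actions are hidden. Neither result applies to a learner that sees states and chooses actions.

In this paper we find the optimal exponents for such a learner. Put

$$
x=\frac{\log A}{\log(1/\gamma)},\qquad
\kappa=2+\frac{(x-2)^2}{(x-1)(x+2)},\qquad
\kappa'=3-\frac2x \tag{1}
$$

when $x>2$, and $\kappa=\kappa'=2$ when $x\le2$. A polynomial-time policy gradient method attains the exponent $\kappa'$. Preceding it with a coarse search, whose computation is exponential in $l$, gives $\kappa$. We prove a matching lower bound for each. With two actions and $\gamma=0.9$, for example, $\kappa\approx2.44$ and $\kappa'\approx2.70$.

The saving comes from treating early and late rewards differently. Early rewards depend on few actions, so one batch of experience evaluates them for all policies. Late rewards must be sampled again as the policy moves, but discounting makes them less noisy. Our results concern the discounted start-state formulation, and we make no claim about average reward.

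## 1 Policy Gradient Theorem by Depth

We consider a Markov decision process (MDP) with countably many states, $A\ge2$ actions, a start state $s_0$, and possibly random rewards with $|r_t|\le1$. The policy $\pi(s,a,\theta)$, $\theta\in\mathbb R^l$, is twice differentiable, and in operator norm

$$
\|\nabla^2\pi(s,a,\theta)\|\le B\qquad\text{for all }s,a,\theta. \tag{2}
$$

This is the hypothesis of Sutton et al., who state it entrywise. We take $B\ge1$. For $0<\gamma<1$ and a set $I$ of times, define

$$
\rho_I(\theta)=\sum_{t\in I}\gamma^tE\{r_{t+1}\mid s_0,\theta\},\qquad \rho=\rho_{[0,\infty)}.
$$

A *learner* chooses actions, observes states and rewards, and may begin a new episode at $s_0$ whenever it wishes. Its *budget* is the largest number of transitions it may use. Given an initial parameter $\theta_0$, we call $\theta$ an *$\varepsilon$-solution* if

$$
|\nabla\rho(\theta)|\le\varepsilon\qquad\text{and}\qquad\rho(\theta)\ge\rho(\theta_0).
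$$

The second condition prevents a learner from obtaining a small gradient by saturating the policy on bad actions.

Let $\varepsilon,p\in(0,1/2]$, where $p$ is a failure probability. The notation $\tilde O$ hides factors polynomial in $A$, $B$, $1/(1-\gamma)$ and $\log(l/(\varepsilon p))$. No bound depends on the number of states.

Taylor's theorem at $\theta-\nabla\pi/B$ gives $0\le\pi-|\nabla\pi|^2/(2B)$, so $|\nabla\pi|\le G:=\sqrt{2B}$. The probability of a history through $r_{t+1}$ contains $t+1$ policy factors. By the product rule, $E\{r_{t+1}\}$ has gradient at most $(t+1)AG$ and Hessian at most $(t+1)AB+(t+1)^2A^2G^2$. Hence some $\Lambda=\tilde O(1)$, with $\Lambda\ge1/(1-\gamma)$, bounds the value, gradient and Hessian of every $\rho_I$. We can also fix an integer $H=\tilde O(1)$, $H\ge2$, such that

$$
\gamma^H\le\varepsilon,\qquad|\nabla\rho_{[H,\infty)}|\le\varepsilon/24. \tag{3}
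$$

For an episode of $H$ steps generated by a behavior policy $b>0$, and $I\subseteq[0,H)$, let

$$
W_t(\theta)=\prod_{i=0}^t\frac{\pi(s_i,a_i,\theta)}{b(s_i,a_i)},\qquad
Y_I(\theta)=\sum_{t\in I}\gamma^tr_{t+1}W_t(\theta).
$$

Write $V_T=\max(1,(A\gamma^2)^T)$. Note that $A\gamma^2\le1$ exactly when $x\le2$.

**Theorem 1 (Policy Gradient by Depth).** For every $\theta$, $EY_I=\rho_I$ and $E\nabla Y_I=\nabla\rho_I$. Moreover, for $0\le T\le H$:

(a) If $b$ is uniform and $I=[0,T)$, then $EY_I^2+E|\nabla Y_I|^2=\tilde O(V_T)$ at every $\theta$.

(b) If $b=(1-1/H)\,\pi(\cdot,\cdot,\theta)+1/(AH)$ and $I=[T,H)$, then in every episode $|\nabla Y_I|$ and $\|\nabla^2Y_I\|$ are $\tilde O(\gamma^T)$ on the ball of radius $1/(AGH^2)$ about $\theta$.

**Proof:** The first identity holds because $W_t$ is the likelihood ratio of the history. We may differentiate under the expectation by the product-rule bounds above.

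In (a), conditionally on the past and the current state, $E(A\pi)^2\le A$ and $E|A\nabla\pi|^2\le A^2G^2$. Thus $W_t$ and $\nabla W_t$ have $L^2$ norms at most $A^{(t+1)/2}$ and $(t+1)GA^{1+t/2}$. Multiply by $\gamma^t$ and sum over $t<T$ using Minkowski's inequality.

In (b), every factor $\pi/b$ on the ball is at most $(1-1/H)^{-1}+1/H\le1+3/H$. Any product of at most $H$ factors is therefore at most $e^3$. The first and second derivatives of a factor are at most $AGH$ and $ABH$. So $\nabla W_t$ and $\nabla^2W_t$ are $\tilde O(1)$, and summing over $t\ge T$ gives the claim. Q.E.D.

Part (a) uses the reusable random trajectories of Kearns, Mansour and Ng (2000). The mixture in (b) is a form of defensive importance sampling, which Paczolay et al. (2024) also use to control the weights. The exponent $x$ and the threshold $A\gamma^2=1$ appear in the study of open-loop planning by Bubeck and Munos (2010).

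## 2 Policy Gradient with Sampled Approximation

We now approximate the two parts of the gradient from experience. The early part is learned once, and the late part is tracked along the path of the actor.

**Theorem 2 (Policy Gradient with Sampled Approximation).** Let $0\le T\le H$.

(a) Let $\xi\in[\varepsilon/24,1]$ and fix a ball of radius $\tilde O(1/\varepsilon)$. From $\tilde O(lV_T/\xi^2)$ episodes one can form estimates of $\rho_{[0,T)}$ and $\nabla\rho_{[0,T)}$ that, with probability at least $1-p$, are within $\xi$ throughout the ball.

(b) Let $\theta_1,\dots,\theta_K$, $K=\tilde O(\varepsilon^{-2})$, be chosen successively from earlier data, with $|\theta_k-\theta_{k-1}|\le\alpha\le1/(AGH^2)$. From

$$
\tilde O\big(K+(1+K\alpha)\gamma^{2T}/\varepsilon^2\big)
$$

episodes one can successively form vectors $v_k$ such that, with probability at least $1-p$, $|v_k-\nabla\rho_{[T,H)}(\theta_k)|\le\varepsilon/24$ for all $k$.

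**Proof:** For (a), round $\theta$ to a cubic lattice of spacing $\xi/(\Lambda\sqrt l)$. This changes either target by at most $\xi/2$. The number of lattice points that arise has logarithm $\tilde O(l)$.

Collect $\tilde O(l)$ groups of $\tilde O(V_T/\xi^2)$ episodes under the uniform policy. At a fixed lattice point, Theorem 1(a) and Chebyshev's inequality put each group mean within $\xi/6$ of its target with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-p$ a majority of the means are this close, for both targets at every lattice point.

Report any group mean that lies within $\xi/3$ of a majority of the means, or zero if there is none. On the above event such a mean exists. Since two majorities intersect, its error is at most $\xi/2$.

For (b), write $Y=Y_{[T,H)}$ and let

$$
n_1=\lceil C\gamma^{2T}/\varepsilon^2\rceil,\qquad n_2=\lceil C\alpha\gamma^{2T}/\varepsilon^2\rceil.
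$$

At step $k$ use fresh episodes from the behavior policy of Theorem 1(b) at $\theta_k$. Divide the steps into blocks of length $\lceil1/\alpha\rceil$. At the start of a block, let $v_k$ be the mean of $\nabla Y(\theta_k)$ over $n_1$ episodes. At other steps, add to $v_{k-1}$ the mean of $\nabla Y(\theta_k)-\nabla Y(\theta_{k-1})$ over $n_2$ episodes.

Within a block the error is a martingale, with one increment for each episode. By Theorem 1(b), the squared bounds on the increments sum to

$$
\sigma^2=\tilde O(\gamma^{2T})\left(\frac1{n_1}+\frac{\lceil1/\alpha\rceil\alpha^2}{n_2}\right)=\tilde O(\varepsilon^2)/C.
$$

Such a martingale in Euclidean space ever exceeds $r$ in norm with probability at most $2e^{-r^2/(2\sigma^2)}$ (Pinelis, 1994, Theorem 3.5). A suitable $C=\tilde O(1)$ therefore gives the required accuracy in all blocks. The number of episodes is at most $(1+K\alpha)n_1+Kn_2$. Q.E.D.

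The estimator in (a) is a median of means (see Hsu and Sabato, 2016). The recursion in (b) is that of Nguyen et al. (2017) and Fang et al. (2018). Giving different sample sizes to terms of different magnitude is familiar from multilevel Monte Carlo (Giles, 2008) and from trajectory truncation (Poiani, Metelli and Restelli, 2023).

## 3 Application to Deriving an Algorithm

The algorithm has a depth $T\le H$ and a search accuracy $\delta\in[\varepsilon,1]$. We measure its progress by a penalized performance, as in Ekeland (1974):

$$
U(\theta)=\rho(\theta)-\tfrac{\varepsilon}{4}|\theta-\theta_0|.
$$

Outside the ball of radius $R=8\Lambda/\varepsilon$ about $\theta_0$ we have $U(\theta)<U(\theta_0)$.

*Search.* If $\delta=1$, set $\theta_1=\theta_0$ and omit this phase. Otherwise let $T_\delta$ be the least integer with $\gamma^{T_\delta}\le\delta$. Apply Theorem 2(a) on this ball with depth $T_\delta$ and accuracy $\delta$. Subtracting the penalty gives an estimate $\hat U$ whose error, when that theorem succeeds, is at most $\delta'=2\Lambda\delta$. By enumeration, find a point $\theta'$ that maximizes $\hat U$ on the ball to within $\delta'$. Set $\theta_1=\theta'$ if $\hat U(\theta')\ge\hat U(\theta_0)+2\delta'$, and $\theta_1=\theta_0$ otherwise.

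*Ascent.* Put

$$
\alpha=\min\left(\frac{\varepsilon}{4\Lambda},\frac1{AGH^2}\right),\qquad K=\left\lceil\frac{40\Lambda\delta}{\alpha\varepsilon}\right\rceil+1.
$$

Use Theorem 2(a) to obtain an estimate $\hat g$ of $\nabla\rho_{[0,T)}$, with accuracy $\varepsilon/24$, on the ball of radius $R+K\alpha$ about $\theta_0$. For $k=1,\dots,K$, form $g_k=\hat g(\theta_k)+v_k$, with $v_k$ from Theorem 2(b). If $|g_k|\le7\varepsilon/8$, return $\theta_k$. Otherwise set

$$
\theta_{k+1}=\theta_k+\alpha\,g_k/|g_k|. \tag{4}
$$

If no step returns, return $\theta_0$.

When $\pi>0$, each batch gradient can be computed through a compatible critic. Indeed,

$$
\nabla Y_I=\sum_i\gamma^iW_i\,\hat Q_i\,\nabla\log\pi(s_i,a_i),\qquad
\hat Q_i=\sum_{t\in I,\ t\ge i}\gamma^{t-i}r_{t+1}\frac{W_t}{W_i}.
$$

Fit $f_w=w^{\mathsf T}\nabla\log\pi$ to the targets $\hat Q_i$ by least squares with weights $\gamma^iW_i$. The normal equations say that replacing $\hat Q_i$ by $f_w(s_i,a_i)$ leaves the batch mean unchanged. This is the sample form of Theorem 2 of Sutton et al.

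## 4 Convergence Rate of Policy Iteration with Function Approximation

**Theorem 3 (Policy Iteration from Experience).** For every MDP as above and every approximator satisfying (2), suitable choices of $T$ and $\delta$ give an $\varepsilon$-solution with probability at least $1-p$:

(a) with budget $\tilde O(l\,\varepsilon^{-\kappa})$;

(b) without the search phase, with budget $\tilde O(l\,\varepsilon^{-\kappa'})$ and polynomially many arithmetic operations and evaluations of $\pi$ and $\nabla\pi$.

Suppose the algorithm is run repeatedly with $\varepsilon=p=2^{-i}$, each run starting from the previous output. Then almost surely the performance of the outputs converges, and after $n$ transitions the latest output eventually satisfies $|\nabla\rho|=\tilde O((l/n)^{1/\kappa})$, with logarithmic factors in $n$. For version (b), replace $\kappa$ by $\kappa'$.

**Proof:** Give each use of Theorem 2 failure probability $p/3$, and suppose all succeed.

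If the search accepts $\theta'$, then $U(\theta')\ge U(\theta_0)$ and $U(\theta')\ge\sup U-3\delta'$. If it rejects $\theta'$, then $\sup U\le\hat U(\theta')+2\delta'\le U(\theta_0)+5\delta'$. If there is no search, then $\sup U-U(\theta_0)\le2\Lambda$. In all cases,

$$
\rho(\theta_1)\ge\rho(\theta_0),\qquad\sup U-U(\theta_1)\le10\Lambda\delta. \tag{5}
$$

By (3) and Theorem 2, $|g_k-\nabla\rho(\theta_k)|\le\varepsilon/8$. Each update (4) therefore increases $\rho$ by at least

$$
\alpha(|g_k|-\varepsilon/8)-\Lambda\alpha^2/2\ge\alpha\varepsilon/2,
$$

and so increases $U$ by at least $\alpha\varepsilon/4$. By (5) this cannot happen $K$ times. Some $\theta_k$ is thus returned, and it is an $\varepsilon$-solution.

We have $K=\tilde O(\varepsilon^{-2})$ and $K\alpha=\tilde O(\delta/\varepsilon)$, and episodes have length $H=\tilde O(1)$. The ascent therefore costs

$$
\tilde O\left(\frac{lV_T}{\varepsilon^2}+\frac{\delta\gamma^{2T}}{\varepsilon^3}\right). \tag{6}
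$$

If $x\le2$, take $T=H$ and $\delta=1$. Then (6) is $\tilde O(l\varepsilon^{-2})$.

If $x>2$, take the least $T$ with $A^T\ge\delta/\varepsilon$. Since $\gamma=A^{-1/x}$, we have $T\le H$, and (6) is

$$
\tilde O\big(l\,\varepsilon^{-2}(\delta/\varepsilon)^{1-2/x}\big). \tag{7}
$$

Taking $\delta=1$ proves (b). The computation is polynomial because $\hat g$ is evaluated only at the $K$ iterates.

For $\delta<1$ we have $V_{T_\delta}\le A\delta^{2-x}$, so the search costs $\tilde O(l\delta^{-x})$. The number $\kappa$ in (1) is less than $x$ and satisfies

$$
\kappa=2+(1-\kappa/x)(1-2/x). \tag{8}
$$

With $\delta=\varepsilon^{\kappa/x}$, both the search cost and (7) are $\tilde O(l\varepsilon^{-\kappa})$. This proves (a).

In the repeated scheme, the Borel–Cantelli lemma shows that only finitely many runs fail. Performance is then eventually nondecreasing and, being bounded, converges. The first $i$ runs cost $l\,2^{i\kappa}$ times a polynomial in $i$ and $\log l$, which gives the rate. Q.E.D.

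Sampling widely before climbing locally goes back at least to Aldous (1983). The factor $l$ can also be traded against the depth. With $T=0$ and $\delta=1$, no uniform batch is needed and the budget is $\tilde O(\varepsilon^{-3})$ in any dimension. For $x>2$ and $l\le1/\varepsilon$, taking $\delta=1$ and $A^T\approx1/(l\varepsilon)$ in (6) gives $\tilde O((l\varepsilon)^{2/x}\varepsilon^{-3})$.

**Theorem 4 (Optimality of the Exponents).** Fix $A$, $\gamma$ and $B$. There is a constant $C$ such that the following hold for all sufficiently small $\varepsilon$, with finite MDPs and approximators that satisfy (2) and have $l=O(\log^2(1/\varepsilon))$ parameters.

(a) There are an approximator, a point $\theta_0$ and a family of MDPs such that any learner finding an $\varepsilon$-solution with probability at least $2/3$ on every member has budget at least $\varepsilon^{-\kappa}/\log^C(1/\varepsilon)$. The learner may know the approximator and the transition probabilities, and may compute without limit.

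(b) There is a family of approximators and MDPs for which the budget must be at least $\varepsilon^{-\kappa'}/\log^C(1/\varepsilon)$, if the learner's only access to the approximator is to evaluate it and its derivatives at no more than $\varepsilon^{-\log(1/\varepsilon)}$ values of $\theta$.

**Proof:** See the appendix.

Thus no critic, baseline or learned model can improve either exponent in a bound that is polynomial in $l$. Part (b) covers the usual policy gradient and actor–critic methods. The lower bounds use the requirement $\rho(\theta)\ge\rho(\theta_0)$, and they do not exclude smaller exponents for a particular fixed $l$.

## Appendix: Proof of Theorem 4

The policies below have Hessians bounded by an absolute constant. Substituting $\zeta\theta$ for $\theta$, with a small constant $\zeta\in(0,1]$, makes them satisfy (2). We work in the unscaled coordinates, where the gradient tolerance is $\varepsilon/\zeta$. The symbol $\approx$ denotes equality up to constants and powers of $\log(1/\varepsilon)$. An episode *ends* by entering an absorbing state with zero reward.

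Suppose first that $x\le2$. Let $s_0$ lead with equal probability to two states, in each of which one action is taken before the episode ends. In the first, action 1 has probability $(1+\cos\theta)/2$ and pays $1$, and the other actions pay $-1$. In the second, action 1 has probability $(1+\sin\theta)/2$. Rewards there are $\pm1$, with mean $\nu$ for action 1 and $-\nu$ otherwise. Then

$$
\rho=\tfrac\gamma2(\cos\theta+\nu\sin\theta).
$$

Take $\theta_0=0$ and $\nu=\pm4\varepsilon/(\gamma\zeta)$. Every $\varepsilon$-solution has $\nu\sin\theta>0$ and so reveals the sign of $\nu$. Each transition contributes $O(\nu^2)$ to the relative entropy between the two cases. Pinsker's inequality gives a budget of $\Omega(\varepsilon^{-2})$, proving both parts.

From now on let $x>2$. We build a chain of secret keys, the last of which must appear in any solution. Half of each key is accessible only through the preceding key, and the other half only through noisy rewards. The construction draws on the chains of Carmon et al. (2020), on hashed membership tests (Bloom, 1970), and on the use of very large observation spaces in lower bounds (e.g., Sekhari et al., 2021).

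### The performance landscape

Let $M=A^\tau$ be the least power of $A$ that is at least $\varepsilon^{-\kappa}$, and put

$$
m=\lceil\log_2(8/\varepsilon)\rceil,\qquad L=\lceil2m\log_2M\rceil,\qquad D=2L.
$$

An integer $J\le1/\varepsilon$ will be chosen below. Put $\eta=1/(4J)$. The key $y_0\in\{\pm1\}^D$ is fixed, and $y_1,\dots,y_J$ are independent and uniform in $\{\pm1\}^D$. Write $y_j'$ and $y_j''$ for the first and last $L$ coordinates of $y_j$.

The parameter is $\theta=(u,z_0,z_1)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$, with $\theta_0=(0,y_0,0)$. Write $z_{[j]}=z_{j\bmod2}$. Fix the following smooth functions, the first three with values in $[0,1]$.

- $\psi$ is a nonincreasing function of the norm of its argument. It equals 1 up to norm $0.2$ and 0 from norm $0.3$.
- $\beta$ vanishes outside $[0.1,0.6]$ and equals 1 on $[0.3,0.4]$. Put $\beta_j(u)=\beta(u-j+1)$.
- $\lambda$ vanishes outside $[0.3,1.8]$, rises on $[0.3,0.4]$, equals 1 on $[0.4,1.7]$, and then falls. Put $\lambda_j(u)=\lambda(u-j+1)$.
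- $c$ takes values in $[-1,1/2]$, equals $\eta u$ on $[0,J]$, and is negative outside $[0,J+1/2]$. Its first two derivatives are bounded by an absolute constant.
- $q(s)=s^2\psi(s/(15\sqrt D))$. Thus $0\le q\le21D$, and $q(s)=s^2$ for $|s|\le3\sqrt D$.

Define $F=F_0+F_1+F_2+F_3$ by

$$
\begin{aligned}
F_0&=c(u)-\sum_{b=0}^1\Big(1-\psi\Big(\frac{z_b}{5\sqrt D}\Big)\Big)-\sum_{j=0}^J\lambda_j(u),\\
F_1&=\sum_{j=0}^J\lambda_j(u)\,\psi(z_{[j]}-y_j),\\
F_2&=-\eta\sum_{j=1}^J\beta_j(u)\,\psi\Big(\frac{z_{[j-1]}-y_{j-1}}2\Big)\sum_{i\le L}q\big(z_{[j]}(i)-y_j(i)\big),\\
F_3&=-\eta\sum_{j=1}^J\beta_j(u)\sum_{i>L}q\big(z_{[j]}(i)-y_j(i)\big).
\end{aligned}
$$

Then $F(\theta_0)=0$.

**Lemma 1.** There is an absolute constant $c_0\in(0,0.2]$ such that $F(\theta)\ge0$ and $|\nabla F(\theta)|\le c_0\eta D^{-3/2}$ together imply $|z_{[J]}-y_J|<0.3$.

**Proof:** The function $F$ is $c(u)$ minus nonnegative penalties, among them $\lambda_j(u)(1-\psi(z_{[j]}-y_j))$. If $F\ge0$, then $u\in[0,J+1/2]$ and each penalty is at most $1/2$. Hence $|z_0|,|z_1|<1.5\sqrt D$, and

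$$
|z_{[j]}-y_j|<0.3\quad\text{whenever }\lambda_j(u)=1. \tag{9}
$$

If $u\ge J$, this is the conclusion. Otherwise $u\in[j-1,j)$ for some $j\ge1$, and we derive a contradiction.

If $u-j+1\notin(0.1,0.6)$, then every $\beta_k'(u)$ is zero and every $\lambda_k'(u)$ is nonpositive. Thus $\partial_uF\ge\eta$, contrary to the gradient bound.

In the remaining case $\lambda_{j-1}=1$ near $u$. By (9), the factor $\psi$ in the $j$th term of $F_2$ equals 1 near $\theta$. Put $e=z_{[j]}-y_j$, so that $|e|\le2.5\sqrt D$. Locally, $F_2+F_3=-\eta\beta_j(u)|e|^2$.

Two other penalties involve $z_{[j]}$, and both have nonnegative derivative in the direction $e$. One is a nondecreasing function of $|e|$. The other is a nondecreasing function of $|z_{[j]}|$ that varies only where $|z_{[j]}|\ge\sqrt D=|y_j|$, and there $z_{[j]}\cdot e\ge0$. Consequently

$$
-e\cdot\nabla_{z_{[j]}}F\ge2\eta\beta_j|e|^2,\qquad\text{so}\qquad\beta_j|e|\le c_0D^{-3/2}.
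$$

If $\lambda_j'(u)\ne0$, then $\beta_j=1$, so $|e|\le0.2$ and $\psi(e)=1$. In every case, therefore, $\partial_uF=\eta(1-\beta_j'|e|^2)$. Since $\beta\ge0$ has bounded second derivative, $|\beta'|\le C_1\sqrt\beta$ for an absolute constant $C_1$. Thus

$$
|\beta_j'|\,|e|^2\le C_1(\beta_j|e|)^{1/2}|e|^{3/2}\le4C_1\sqrt{c_0}.
$$

For small $c_0$ this gives $\partial_uF\ge\eta/2$, again a contradiction. Q.E.D.

### An MDP with this landscape

Put $Q=4L+3$ and $\omega=\gamma^{\tau+1}/(2Q)$. Let $J=A^{\tau'}$ be the largest power of $A$ satisfying the inequality below, and define $\nu$ by the equality:

$$
J\le\frac{\zeta c_0\,\omega}{4\varepsilon D^{3/2}},\qquad\nu=\frac{21DQ\eta\omega}{\gamma^{\tau'+1}}. \tag{10}
$$

Since $\gamma=A^{-1/x}$, we obtain, using (8) for the last relation,

$$
J\approx\varepsilon^{-(1-\kappa/x)},\qquad\nu\approx\varepsilon J^{1/x},\qquad J/\nu^2\approx\varepsilon^{-\kappa}. \tag{11}
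$$

Consider all triples $(j,y,o)$ with $0\le j\le J$, $y\in\{\pm1\}^D$, and $o$ equal either to $0$ or to a pair $(i,\sigma)$ with $1\le i\le L$ and $\sigma=\pm1$. The *marked* triples are

$$
(j,y_j,0)\quad(0\le j\le J),\qquad\big(j,y_j,(i,y_{j+1}(i))\big)\quad(0\le j<J,\ i\le L).
$$

Let $h$ be a uniformly random function from triples to the $M$ words of $\tau$ actions. The *test* of a word is 1 if it is the image of a marked triple, and 0 otherwise. Put

$$
p_0=1-(1-1/M)^{J+1+JL},\qquad X=\frac{\text{test}-p_0}{2(1-p_0)}.
$$

For small $\varepsilon$ we have $p_0\le1/2$, so $|X|\le1/2$. On the image of a fixed triple, $X$ has mean $1/2$ if the triple is marked and mean $0$ otherwise.

From $s_0$, any action leads with zero reward to a state displaying a fresh $h$ and an independent, uniformly chosen *type*, one of $Q$.

There is one *direct* type. In it the policy takes action 1 with probability $(6+F_0)/12$ and action 2 otherwise. Action 1 pays $6Q\omega/\gamma$, all others pay its negative, and the episode ends.

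In every other type, any action but 1 ends the episode with no reward. After action 1 the agent spells a word by its next actions, receives a reward with the last of them, and the episode ends. The state records the type, $h$ and the actions so far. Each of these types has *labels*, and each label has a word and a *weight*.

- There are two *lock* types $b\in\{0,1\}$. Their labels are the triples $(j,y,0)$ with $j\equiv b\pmod 2$, with weights $\lambda_j(u)\psi(z_b-y)$. Words are given by $h$, and the reward is $X$.
- There are $2L$ *gated* types $(i,\sigma)$ with $i\le L$. Their labels are the triples $(j-1,y,(i,\sigma))$, $1\le j\le J$, with weights $\beta_j(u)\,\psi((z_{[j-1]}-y)/2)\,q(z_{[j]}(i)-\sigma)/(21D)$. Words are given by $h$, and the reward is $-21D\eta X$.
- There are $2L$ *noisy* types $(i,\sigma)$ with $i>L$. Their labels are $j=1,\dots,J$, identified with the words of length $\tau'$, with weights $\beta_j(u)\,q(z_{[j]}(i)-\sigma)/(21D)$. Word $j$ pays $\pm1$, with mean $-\nu$ if $\sigma=y_j(i)$ and mean 0 otherwise.

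By (11), all rewards are well defined and lie in $[-1,1]$ for small $\varepsilon$.

Within a type, the supports of the weights are separated by at least $1/2$ in $u$ or in the relevant $z_b$. Each label $\ell$ therefore has a cutoff $\chi_\ell$ with values in $[0,1]$ that equals 1 on the support of its weight, and the cutoffs have disjoint supports. We may take $\chi_\ell$ to be a window in $u$, multiplied for triples by a radial bump about $y$. Its first two derivatives are then bounded by an absolute constant.

The policy takes action 1 with probability equal to the sum of the weights, and action 2 otherwise. It chooses the $k$th letter to be $a$ with probability

$$
\sum_\ell\chi_\ell\,\mathbf 1\{\text{the $k$th letter of the word of $\ell$ is $a$}\}+\frac1A\Big(1-\sum_\ell\chi_\ell\Big).
$$

At the remaining states it is uniform. This policy does not depend on $y_1,\dots,y_J$, and its Hessians are bounded by an absolute constant.

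At any $\theta$, at most one label of a type has positive weight, and its word is spelled with probability equal to that weight. The direct, lock, gated and noisy types thus contribute $\omega F_0$, $\omega F_1$, $\omega F_2$ and $\omega F_3$, respectively. Hence $\rho=\omega F$. By (10) and Lemma 1, **every $\varepsilon$-solution has $|z_{[J]}-y_J|<0.3$.**

### Proof of part (a)

Consider a learner with budget $n$, where

$$
8(n+m)(2L+1)\le M,\qquad n\le J/(8\nu^2). \tag{12}
$$

It uses at most $n$ episodes, and we pad them to exactly $n$. Let $\hat y$ be the vector of signs of $z_{[J]}$ in its output. For the analysis, append $m$ further episodes, each with a fresh $h$, the word $h(J,\hat y,0)$, and no feedback.

Say that an episode of lock or gated type, or an appended episode, *hits* $j$ if its word equals $h(j,y_j,o)$ for some $o$. Say that $j$ is *open* if at least $m$ episodes hit it. If the learner succeeds, then $J$ is open.

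Let $P$ be the joint law of the keys and the run. Let $P_j$ be the corresponding law when word $j$ has mean reward zero in all noisy types.

**Lemma 2.** For $1\le j\le J$:

(i) $P(j\text{ is open and }j-1\text{ is not})\le2^{1-m}$;

(ii) $P_j(j\text{ is open})\le2^{1-m}$.

**Proof:** Let $\xi=y_j'$ in (i) and $\xi=y_j''$ in (ii). Let $\Omega$ comprise all other randomness: the other key halves, the types, the functions $h$, the learner's coins, and the uniform variables used to generate noisy rewards. Then $\xi$ is uniform and independent of $\Omega$.

In neither case do the noisy rewards involve $\xi$. The marked triples involve $\xi$ only if their first entry is $j$ or, in case (i), $j-1$. Whether a given word hits $j-1$ is determined by $\Omega$.

On the event in question, form a *record* containing:

- the first $m$ episodes $k_1<\dots<k_m$ that hit $j$;
- for each of them, a witnessing value $o_r$ and the test result;
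- in case (i), the test results of the fewer than $m$ episodes that hit $j-1$, in order and padded to $m$ bits.

There are at most $(4(n+m)(2L+1))^m$ possible records.

From $\Omega$ and the record we can replay the run through episode $k_m$. Each test result is either in the record or determined by marked triples that do not involve $\xi$. The words $w_1,\dots,w_m$ of episodes $k_1,\dots,k_m$ are therefore functions of $\Omega$ and the record. The event implies that, for some record,

$$
h_{k_r}(j,y_j,o_r)=w_r(\Omega,\text{record}),\qquad r=1,\dots,m. \tag{13}
$$

Fix a record. As $\xi$ varies, the left sides of (13) form a uniformly random function from $2^L$ points to $M^m$ values. Given $\Omega$, the probability of (13) is at most the largest fraction of points sent to a single value. Each such fraction has mean $M^{-m}$, and their variances sum to at most $2^{-L}$. The expected largest fraction is thus at most $M^{-m}+2^{-L/2}\le2M^{-m}$. Summing over records and using (12) gives $2^{1-m}$. Q.E.D.

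Let $n_j$ count the noisy episodes in which word $j$ is completed. Some $j$ has $E_Pn_j\le n/J$. The relative entropy of a $\pm1$ variable of mean $-\nu$ with respect to a fair one is at most $\nu^2$. By the chain rule and (12),

$$
\mathrm{KL}(P\,\|\,P_j)\le\nu^2n/J\le1/8. \tag{14}
$$

By Pinsker's inequality, $P$ and $P_j$ differ by at most $1/4$ on any event.

If $J$ is open, then either $j$ is open, or some $k>j$ is open while $k-1$ is not. Lemma 2 now gives

$$
P(\text{success})\le\tfrac14+J\,2^{1-m}\le\tfrac12.
$$

So the learner succeeds with probability at most $1/2$ for some choice of keys. By (11) and the choice of $M$, condition (12) admits $n\approx\varepsilon^{-\kappa}$. This proves (a).

### Proof of part (b)

Remove the lock and gated types, leaving $Q=2L+1$ types. In the direct type use $F_0+F_1+F_2$ in place of $F_0$. For small $\varepsilon$ this function is at most 6 in absolute value, and its Hessian is bounded by an absolute constant. The approximator now depends on the keys.

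Set $\omega=\gamma/(6Q)$ and define $J$ and $\nu$ by (10). Again $\rho=\omega F$, so every $\varepsilon$-solution has $|z_{[J]}-y_J|<0.3$. This time

$$
J\approx\varepsilon^{-1},\qquad\nu\approx\varepsilon^{1-1/x},\qquad J/\nu^2\approx\varepsilon^{-\kappa'}.
$$

Suppose the learner has budget $n\le J/(8\nu^2)$ and evaluates the approximator at no more than $N=\varepsilon^{-\log(1/\varepsilon)}$ points. Choose $j$ as before, so that (14) holds.

Under $P_j$, consider a modified run in which we delete from the approximator every term containing $\psi(z_{[k]}-y_k)$ or $\psi((z_{[k]}-y_k)/2)$ with $k\ge j$. This run is independent of $y_j''$ and of $y_k'$ for all $k>j$. An open ball of radius 1 contains at most one sign vector. Hence the probability that some evaluation point or the output has $|z_{[k]}-y_k|<1$ for some $k\ge j$ is at most $(N+1)J2^{-L}$.

Outside that event, the deleted terms vanish near every evaluation point. The modified and unmodified runs then coincide, and the output has $|z_{[J]}-y_J|\ge1$. Returning to $P$ by (14), and using $2^L\ge M^{2m}$, we obtain for small $\varepsilon$

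$$
P(\text{success})\le\tfrac14+(N+1)J2^{-L}\le\tfrac12.
$$

This proves (b). Q.E.D.
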